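\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\thetab}{\boldsymbol{\theta}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\rone}{\mathbb{R}}
\newcommand{\pp}{\mathsf{P}}
\newcommand{\ee}{\mathsf{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}{\mathcal{C}}
\newcommand{\corr}{\mathcal{E}}

\title{\textbf{The rate of convergence of the joint distribution of a vector of stochastically dependent likelihood ratios}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood ratios computed on overlapping groups of populations are known to follow, in the limit, a multivariate chi-square law. This paper shows that, for smooth models, the error in the joint distribution function is at most of order $(nN)^{-1/2}$ up to a logarithmic factor, $n$ being the smallest sample size of a population and $N$ that of a group. The overlaps are arbitrary, and the number of ratios enters only through its logarithm. An example proves that the order $(nN)^{-1/2}$ cannot be improved.
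\end{abstract}

\section{Introduction and main results}

The usual way to test a hypothesis $H_0:\thetab_0\in\Theta_0$ in a model $\{f(\cdot\,|\,\thetab)\}_{\thetab\in\Theta}$ is to divide the maximum of the likelihood over $\Theta_0$ by its maximum over $\Theta$. Critical values for this ratio $\lambda$ come from the theorem of Wilks \cite{wilks}, by which $-2\log\lambda$ is approximately chi-square under $H_0$. For smooth models the approximation is better than the central limit theorem would suggest: its error is of the order of the reciprocal of the sample size \cite{CG,BG}. Explicit bounds, of the order of the square root of that quantity, are given in \cite{AR}.

The question studied here is what becomes of this accuracy when many ratios are computed from overlapping parts of the same data. Samples $(X^{(p)}_1,\dots,X^{(p)}_{n_p})$ are taken from populations $p=1,\dots,P$, all observations being independent with density $f(\cdot\,|\,\thetab_0)$. Given nonempty groups $\mathcal G_1,\dots,\mathcal G_M\subset\{1,\dots,P\}$, put
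$$
\Lambda_i:=-2\log\frac{\sup_{\thetab\in\Theta_0}\prod_{p\in\mathcal G_i}\prod_{j=1}^{n_p}f(X_j^{(p)}\,|\,\thetab)}{\sup_{\thetab\in\Theta}\prod_{p\in\mathcal G_i}\prod_{j=1}^{n_p}f(X_j^{(p)}\,|\,\thetab)}\qquad(i=1,\dots,M),
$$
where $\Theta$ is open in $\rone^d$ and $\Theta_0=\{\mathbf t\in\Theta\,|\,t_1=\dots=t_r=0\}$, with $1\le r\le d$. The leading example is that of \emph{moving windows}, $\mathcal G_i=\{i,\dots,i+G-1\}$ and $M=P-G+1$. It arises in the search for transient $\gamma$-ray sources, where populations are units of time and the number of windows is large.

For moving windows, Dolera and Bulgarelli \cite[Theorem 2]{DB} proved that $(\Lambda_1,\dots,\Lambda_M)$ converges weakly to a multivariate chi-square law when $P$ is fixed and all the $n_p$ diverge. Dolera, Favaro, Bulgarelli and Aboudan \cite{DFBA} removed the requirement that the correlations between windows converge. Neither paper gives a rate. Zhilova \cite{Zh} treated a growing number of likelihood ratios by the bootstrap, with an error that decays as a small power of the sample size. Much more can now be drawn from the central limit theorem for rectangles, which Chernozhukov, Chetverikov, Kato and Koike \cite{CCKK} have established in sharp form for arbitrary covariance matrices; see also \cite{GZ,LM}. If each group has at least $N$ observations, their theorem leads to an error of order $N^{-1/2}$ up to logarithms, as recorded in (\ref{eq:first}) below. Higher accuracy is provided by the Edgeworth expansion of Koike \cite{Ko}, for sums having a Stein kernel and a nondegenerate covariance matrix; further high-dimensional expansions appear in \cite{E1,E2}. However, the $\Lambda_i$ are not sums, and the correlation between adjacent windows tends to one as $G$ grows. It turns out that the correct order is, in general, neither $N^{-1/2}$ nor $N^{-1}$.

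To formulate this precisely, fix $\thetab_0\in\Theta_0$ and let $\pp$ and $\ee$ refer to this value. The suprema of the likelihood are taken to be measurable, and the model is required to satisfy the following conditions.
\begin{enumerate}
\item[i)] \emph{There is a ball centered at $\thetab_0$ on which, for almost every $x$ under $f(\cdot\,|\,\thetab_0)$, the function $\thetab\mapsto\log f(x\,|\,\thetab)$ is of class $C^4$ and its derivatives of orders $1$ to $4$ are bounded by $K_0(x)$, where $\ee\, e^{c_0K_0(X)}<\infty$ for some $c_0>0$.}
\item[ii)] \emph{At $\thetab_0$ the score has mean zero, and its covariance matrix $\mathrm I(\thetab_0)$ is positive definite and equals minus the expected Hessian of $\log f$.}
\item[iii)] \emph{For every $\delta>0$, the probability that $\sup_{|\thetab-\thetab_0|\ge\delta}\prod_{j\le m}f(X_j\,|\,\thetab)\ge\prod_{j\le m}f(X_j\,|\,\thetab_0)$ decays exponentially in $m$.}
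\item[iv)] \emph{Let $\Psi(X)\in\rone^r$ be the efficient score, that is, the residual of the first $r$ components of the score after linear regression on the others, standardized to have identity covariance. Then Cram\'er's condition $\limsup_{|t|\to\infty}|\ee\, e^{\mathrm i t\cdot\Psi(X)}|<1$ holds.}
\end{enumerate}
These conditions are stronger than those of \cite{DB}. If $\Theta$ is convex and the log-likelihood is concave, iii) follows from i)--ii): outside an exponentially small event, the average score is small and the average Hessian is uniformly negative definite near $\thetab_0$. In particular, i)--iv) hold in every regular exponential family whose sufficient statistic has a Lebesgue density.

The design enters through the quantities
$$
N_i:=\sum_{p\in\mathcal G_i}n_p,\qquad n:=\min_p n_p,\qquad N:=\min_iN_i,\qquad w_{ip}:=\sqrt{n_p/N_i}\;\mathbf 1\{p\in\mathcal G_i\}.
$$
Let $Z_1,\dots,Z_P$ be independent standard Gaussian vectors in $\rone^r$, and set $\xi_i^*:=\sum_pw_{ip}Z_p$. The covariance of $\xi_i^*$ and $\xi_{i'}^*$ is $\rho_{ii'}\Id$, where $\rho_{ii'}:=\sum_pw_{ip}w_{i'p}$. For moving windows, $(|\xi_1^*|^2,\dots,|\xi_M^*|^2)$ has the multivariate chi-square law of \cite{DB,DFBA}. The error to be estimated is
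$$
\Delta:=\sup_{z_1,\dots,z_M>0}\Big|\pp\big[\Lambda_i\le z_i^2\ \text{for all }i\big]-\pp\big[|\xi_i^*|\le z_i\ \text{for all }i\big]\Big|.
$$

A preliminary result concerns the vector $V=(V_1,\dots,V_P)\in\rone^{rP}$ of the scores $V_p:=n_p^{-1/2}\sum_j\Psi(X_j^{(p)})$. Given $L\ge\log(3MPN)$, call $K\subset\rone^{rP}$ \emph{admissible} if it is an intersection of at most $e^L$ closed half-spaces whose unit normals $a=(a_1,\dots,a_P)$ satisfy $|a_p|\le\sqrt{n_p/N}$ for all $p$. Write $\varphi$ for the standard Gaussian density in any dimension, $\nabla_p$ for the gradient in the $p$-th block of $r$ variables, and $\kappa:=\ee\,\Psi(X)^{\otimes3}$.

\begin{thm}\label{thm:score}
Under {\rm i)--iv)} there are constants $A$ and $C$, depending only on the model, $r$ and $\thetab_0$, with the following property. If $L\ge\log(3MPN)$ and $n\ge AL^3$, every admissible $K$ satisfies
$$
\bigg|\pp[V\in K]-\int_K\Big(\varphi-\sum_{p=1}^P\frac{\langle\kappa,\nabla_p^3\rangle\varphi}{6\sqrt{n_p}}\Big)\bigg|\le\frac{CL^6}{\sqrt{nN}}.
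$$
\end{thm}

The correction term vanishes when $K=-K$. The event in the definition of $\Delta$ is a small random perturbation of such a symmetric set, and this leads to the main result.

\begin{thm}\label{thm:main}
Under {\rm i)--iv)} there is a constant $C$, depending only on the model, $r$ and $\thetab_0$, such that for all $P$ and $M$, all sample sizes and all groups,
$$
\Delta\le C\,\frac{\log^6(3MPN)}{\sqrt{nN}}.
$$
\end{thm}

For moving windows with $n_1=\dots=n_P=n$, the order is $1/(n\sqrt G)$. The last theorem shows that it is attained, whatever the relative size of $n$ and $G$.

\begin{thm}\label{thm:lower}
There are a one-parameter exponential family satisfying {\rm i)--iv)} and constants $c,N_0>0$ such that, for moving windows with $n_1=\dots=n_P=n$, $P\ge G+1$ and $N=nG\ge N_0$,
$$
\Delta\ge\frac{c}{\sqrt{nN}}.
$$
\end{thm}

Theorem \ref{thm:main} bounds the error in the level of any test that rejects $H_0$ when some $\Lambda_i$ exceeds its critical value. For windows of bounded width and populations of equal size, the classical accuracy $1/N$ survives up to logarithms, even if $M$ grows like an arbitrary power of $N$. For wide windows part of it is lost. The reason, visible in the proof of Theorem \ref{thm:lower}, is that two adjacent windows give different answers with probability of order $G^{-1/2}$, and this event is governed by only $2n$ observations. Condition iv) cannot simply be dropped, since for Bernoulli data and $M=P=1$ the law of $\Lambda_1$ has atoms of order $N^{-1/2}$. The exponent $6$ is not claimed to be optimal. When $n$ is at most of order $\log^3(3MPN)$, the bound is deduced from \cite{CCKK}. The new content lies in the complementary range, where \cite{CCKK} is not used.

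\section{Proofs}

The letters $C$ and $c$ denote positive constants that depend only on the model, $r$ and $\thetab_0$. The constant $A$ is fixed last: whenever a quantity is made small by taking $A$ large, the constants in it do not depend on $A$. Note that $n\le N$, and that $M,P,N\le e^L$.

After an affine change of parameter preserving the form of $\Theta_0$, one may suppose that $\thetab_0=0$, that $\mathrm I(\thetab_0)=\Id$, and that $\Psi$ consists of the first $r$ components of the score. Complete these to an orthonormal basis $Y=(\Psi,\Psi')$ of the span, in $L^2(\pp)$, of the centered first and second derivatives of $\log f$ at $\thetab_0$. Thus $Y$ takes values in some $\rone^q$, and has mean zero, identity covariance and an exponential moment. Put
$$
S_p=(V_p,W_p):=n_p^{-1/2}\sum_jY(X_j^{(p)}),\qquad(\xi_i,\zeta_i):=\sum_pw_{ip}(V_p,W_p).
$$

For a polyhedron $K$, let $\gamma(K):=\int_K\varphi$. For a face $F$ of $K$, let $\gamma(F):=\int_F\varphi$, with respect to Lebesgue measure on the affine hull of $F$. A polyhedron with empty interior is regarded as having no faces. The outer unit normal of a facet $F$ is $\nu_F$. Nazarov's inequality \cite{Na}, in the form of \cite[Theorem 20]{KOS}, states that the facets of an intersection of $J$ half-spaces satisfy
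\begin{equation}\label{eq:nazarov}
\sum_F\gamma(F)\le\sqrt{2\log J}+2 .
\end{equation}
For fixed unit vectors $a_j$, write $K(b):=\{x\,|\,a_j\cdot x\le b_j\text{ for all }j\}$. If $h$ is a polynomial times $\varphi$, then $s\mapsto\int_{K(b+sv)}h$ is Lipschitz and, for almost every $s$,
\begin{equation}\label{eq:variation}
\frac{\ud}{\ud s}\int_{K(b+sv)}h=\sum_Fv_{j(F)}\int_Fh,
\end{equation}
where $j(F)$ is the constraint that defines the facet $F$ of $K(b+sv)$. In particular, with at most $e^L$ constraints,
\begin{equation}\label{eq:shift}
|\gamma(K(b+v))-\gamma(K(b))|\le C\sqrt L\,|v|_\infty .
\end{equation}
A scalar added to $b$ is understood to be added to every coordinate.

\subsection{Proof of Theorem \ref{thm:score}}

Derivatives of Gaussian probabilities will be reduced to integrals over faces, as in \cite{FKLZ,GZ,LM}. To repeat this reduction inside a face, one needs a version of (\ref{eq:nazarov}) whose right-hand side is proportional to the measure of the polyhedron. A thin slab shows that no such version holds as it stands, but the next lemma shows that it is enough to discard a few directions. Its proof uses the decomposition of space into normal cones that underlies (\ref{eq:nazarov}), and the derivative under dilations, which is studied for polytopes in \cite{DNS}.

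\begin{lem}\label{lem:geometry}
Let $\ell\ge1$, and let $K$ be an intersection of at most $e^\ell$ closed half-spaces of a Euclidean space, with $\gamma(K)\ge e^{-\ell}$. There is a subspace $E$ of dimension at most $11\ell$ such that
$$
\sum_F|\mathrm{pr}_{E^\perp}\nu_F|\,\gamma(F)\le C\ell^2\gamma(K),
$$
where the sum runs over the facets, $\mathrm{pr}$ denotes orthogonal projection and $C$ is numerical.
\end{lem}

\begin{proof}
Let $\mu$ and $\Sigma$ be the mean and covariance of $\gamma$ conditioned on $K$. This law has relative entropy $-\log\gamma(K)\le\ell$ with respect to $\gamma$. Since Gaussian laws maximize entropy for a given covariance,
$$
|\mu|^2+\sum_\lambda(\lambda-1-\log\lambda)\le2\ell,
$$
the sum being over the eigenvalues of $\Sigma$. Hence at most $11\ell$ eigenvalues are smaller than $1/2$. Let $E$ be spanned by the corresponding eigenvectors.

Let $h_F$ be the distance from $\mu$ to the hyperplane of $F$. Under the conditional law, the distance from this hyperplane is a nonnegative variable with mean $h_F$ and a log-concave density \cite{Pr}. Such a variable has increasing hazard rate, so its variance does not exceed its squared mean \cite{BP}. Therefore $|\mathrm{pr}_{E^\perp}\nu_F|^2/2\le\nu_F\cdot\Sigma\nu_F\le h_F^2$.

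Put $K_t:=\mu+t(K-\mu)$ and $\delta:=1/(600\ell)$. The function $\log\gamma(K_t)$ is concave \cite{Pr}, so
$$
\sum_Fh_F\gamma(F)=\frac{\ud}{\ud t}\gamma(K_t)\Big|_{t=1}\le\frac{\gamma(K)}{\delta}\log\frac{\gamma(K)}{\gamma(K_{1-\delta})}.
$$
It thus suffices to prove that $\gamma(K_{1-\delta})\ge e^{-9\ell}\gamma(K)$.

Let $\pi(x)$ be the point of $K_{1-2\delta}$ nearest to $x$, let $u=u(x):=x-\pi(x)$, and let $k=k(x)$ be the codimension of the face of $K_{1-2\delta}$ that has $\pi(x)$ in its relative interior. Then $u$ lies in the span of $k$ of the normals. For $t>-1$ one has $\pi(x+tu)=\pi(x)$. Consequently $x\mapsto x+tu(x)$ is injective and piecewise affine, with Jacobian $(1+t)^{k(x)}$ almost everywhere.

Call $x$ \emph{regular} if, for every $k\ge1$, its projection on the span of any $k$ normals has squared length at most $20k\ell$. By the Chernoff bound, the other points have measure at most $\sum_{k\ge1}e^{k\ell}2^{k/2}e^{-5k\ell}\le e^{-\ell}/4$. Let $x\in K$ be regular. The point $x-2\delta(x-\mu)$ belongs to $K_{1-2\delta}$, so $u\cdot(u-2\delta(x-\mu))\le0$. Since $|u\cdot x|\le\sqrt{20k\ell}\,|u|$ and $|\mu|\le\sqrt{2\ell}$, this gives
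$$
|u|\le12\delta\sqrt{k\ell},\qquad|u\cdot x|\le54\delta k\ell .
$$
It follows that $\varphi(x+tu)\ge e^{-k/10}\varphi(x)$ for $|t|\le1$.

Let $B_k$ be the set of regular $x\in K$ with $k(x)=k$. The change of variables with $t=1$ yields $2^ke^{-k/10}\gamma(B_k)\le1$, whence $\gamma(B_k)\le e^{-k/2}$ and $\sum_{k>8\ell}\gamma(B_k)\le e^{-\ell}/4$. So $\bigcup_{k\le8\ell}B_k$ has measure at least $\gamma(K)/2$. The map with $t=-1/2$ sends this set into $(K+K_{1-2\delta})/2=K_{1-\delta}$. As $2^{-k}e^{-k/10}\ge e^{-k}$, the image has measure at least $e^{-8\ell}\gamma(K)/2$.
\end{proof}

Some notation for constant-coefficient differential operators on $\rone^{rP}$ is now needed. A homogeneous operator of order $k$ is written $U=\langle B,\nabla^k\rangle$ with $B$ a symmetric tensor, and $|U|$ is the Euclidean norm of $B$. Then $|UU'|\le|U||U'|$. For a vector $e$, let $U[e]:=\langle B(e,\cdot),\nabla^{k-1}\rangle$, so that $U=\sum_e\partial_eU[e]$ when $e$ runs over an orthonormal basis. A \emph{block operator} is a sum $T=\sum_pT_p$ of homogeneous operators of a common order $k\ge2$, where $T_p$ involves only $\nabla_p$. Put $\|T\|:=\max_p|T_p|$. Tensors of positive order supported on different blocks are orthogonal, and therefore
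\begin{equation}\label{eq:norms}
|T|\le\sqrt P\,\|T\|,\qquad|T[e]|\le\|T\|\,|e| .
\end{equation}

\begin{lem}\label{lem:faces}
Let $K\subset\rone^{rP}$ be an intersection of at most $e^L$ closed half-spaces, let $m\in\{0,1,2\}$, and let $F$ be a face of codimension at most $3-m$. Let $T^{(1)},\dots,T^{(m)}$ be block operators with $\|T^{(l)}\|\le1$ and let $U$ be homogeneous, the sum of all the orders being $k\le6$. Then
$$
\Big|\int_FT^{(1)}\cdots T^{(m)}U\varphi\Big|\le CL^{(k+3m)/2}\,|U|\,\big(\gamma(F)+e^{(m-3)L}\big).
$$
\end{lem}

\begin{proof}
Set $\ell:=3L$ and argue by induction on $m$. Let $y$ be the point of the affine hull of $F$ nearest to the origin. On this hull, $\varphi(y+x')=\varphi_\perp(y)\varphi(x')$, where $\varphi_\perp(y)\le e^{-|y|^2/2}$ is the Gaussian density of the normal space.

Let $m=0$. Separating normal from tangential derivatives, one writes $U\varphi/\varphi$ as a sum over $i\le k$ of polynomials in $x'$. The $i$-th is a combination of Hermite polynomials of degree $i$, with Gaussian $L^2$-norm at most $C|U|(1+|y|)^{k-i}$. By hypercontractivity \cite[Theorem 5.10]{Ja}, its $L^\ell$-norm is larger by a factor of at most $\ell^{i/2}$. H\"older's inequality gives
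$$
\Big|\int_FU\varphi\Big|\le C|U|(\sqrt\ell+|y|)^k\varphi_\perp(y)^{1/\ell}\gamma(F)^{1-1/\ell}\le C\ell^{k/2}|U|\,\gamma(F)^{1-1/\ell}.
$$
Since $t^{1-1/\ell}\le e\,(t+e^{-\ell})$ for $t\ge0$, the claim follows.

Let $m\ge1$. If $\gamma(F)\le e^{-\ell}$, apply the case $m=0$ to the whole product and use the first bound in (\ref{eq:norms}). Otherwise Lemma \ref{lem:geometry} applies to $F$ inside its affine hull. Let $\bar E$ be the sum of the resulting subspace and the normal space of $F$, so that $\dim\bar E\le CL$ and $\bar E^\perp$ is tangent to $F$. Write $T=T^{(1)}$, and let $U'$ be the product of the remaining factors. By the divergence theorem on $F$,
$$
\int_FTU'\varphi=\sum_e\int_F\partial_eT[e]\,U'\varphi+\sum_{F'}\int_{F'}T[\mathrm{pr}_{\bar E^\perp}\nu_{F'}]\,U'\varphi,
$$
where $e$ runs over an orthonormal basis of $\bar E$, and $F'$ over the facets of $F$. In each term absorb the first operator into $U$, by means of the second bound in (\ref{eq:norms}), and use the induction hypothesis. The first sum has $O(L)$ terms, each at most $CL^{(k+3m-3)/2}|U|(\gamma(F)+e^{(m-4)L})$. The second is at most
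$$
CL^{(k+3m-4)/2}|U|\sum_{F'}|\mathrm{pr}_{\bar E^\perp}\nu_{F'}|\big(\gamma(F')+e^{(m-4)L}\big).
$$
By Lemma \ref{lem:geometry}, the last sum is at most $CL^2\gamma(F)+e^{(m-3)L}$.
\end{proof}

Now let $K$ be admissible, let $T$ be a block operator of order $k\in\{3,\dots,6\}$, and put $\|T\|_*:=\max_p\sqrt{n_p}\,|T_p|$. For any $U$, the divergence theorem gives $\int_KTU\varphi=\sum_F\int_FT[\nu_F]U\varphi$. By admissibility, $T[\nu_F]$ is a block operator with $\|T[\nu_F]\|\le\|T\|_*/\sqrt N$. Lemma \ref{lem:faces} and (\ref{eq:nazarov}) thus yield
\begin{equation}\label{eq:one}
\Big|\int_KT\varphi\Big|\le\frac{CL^{(k+3)/2}\|T\|_*}{\sqrt N}
\end{equation}
and, when $k=3$,
\begin{equation}\label{eq:two}
\Big|\int_KT^2\varphi\Big|\le\frac{CL^6\|T\|\,\|T\|_*}{\sqrt N},\qquad\sum_F\Big|\int_FT\varphi\Big|\le CL^{7/2}\|T\|.
\end{equation}

The other ingredient is a local expansion for a single population, obtained by the classical Fourier method but carried to a degree proportional to $L$. Assume $n\ge AL^3$. With constants $A_1,A_2,A_3\ge1$ to be chosen before $A$, put $\eta^2:=A_3L/n\le1/2$. Let $\Gamma$ be the diagonal matrix whose first $r$ entries are $\sqrt{1-N^{-2}}$ and whose other $q-r$ entries are $\sqrt{1-\eta^2}$. Define
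$$
\tilde S_p=(\tilde V_p,\tilde W_p):=\Gamma S_p+(\Id-\Gamma^2)^{1/2}Z_p',
$$
where the $Z'_p$ are standard Gaussian and independent of each other and of the data. Let $f_p$ be the density of $\tilde S_p$, and let $\cube$ denote the cube $\{|x|_\infty\le A_1\sqrt L\}$ in any dimension. By Bernstein's inequality, $A_1$ can be fixed so that, in dimensions up to $q$,
\begin{equation}\label{eq:tails}
\pp[\tilde S_p\notin\cube]+\int_{\cube^c}e^{-|x|^2/4}\ud x\le Ce^{-10L}.
\end{equation}

\begin{lem}\label{lem:local}
For suitable $A_2$, $A_3$ and $A$, there are operators $\Pi_p=1+\sum_{3\le|\alpha|\le A_2L}c_{p,\alpha}\partial^\alpha$ with real coefficients such that $|f_p-\Pi_p\varphi|\le Ce^{-10L}\varphi$ on $\cube$. The coefficients satisfy $|c_{p,\alpha}|\le Cn_p^{-|\alpha|/6}$ for all $\alpha$, and $|c_{p,\alpha}|\le C/n_p$ for $|\alpha|=4,5$. The cubic part of $\Pi_p$ is $-\frac16\langle\ee\,\tilde S_p^{\otimes3},\nabla^3\rangle$.
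\end{lem}

\begin{proof}
Let $\chi$ be the characteristic function of $Y$, and put $t':=\Gamma t/\sqrt{n_p}$. The characteristic function of $\tilde S_p$ is
$$
\hat f_p(t)=\chi(t')^{n_p}e^{-t\cdot(\Id-\Gamma^2)t/2}.
$$
On the complex polydisc of radius $n_p^{1/6}$ it equals $e^{-t\cdot t/2+\psi(t)}$, with $\psi$ analytic and $|\psi(t)|\le C|t|^3/\sqrt{n_p}\le C$. Define the coefficients by $e^{\psi(t)}=\sum_\alpha c_{p,\alpha}(-\mathrm it)^\alpha$. Their general bound is Cauchy's estimate. In degrees $3$, $4$ and $5$ they are the coefficients of $\psi$ itself, which gives the other assertions about them.

By Fourier inversion, it remains to show that the transforms of $f_p$ and $\Pi_p\varphi$ differ by $O(e^{-BL})$ in $L^1$, where $B:=10+qA_1^2/2$. On $|t|\le A_2\sqrt L$ the difference is at most
$$
Ce^{-|t|^2/2}\sum_{l>A_2L}\big(\sqrt q\,|t|\,n^{-1/6}\big)^l\le C2^{-A_2L}e^{-|t|^2/2}
$$
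for large $A$. On $|t|>A_2\sqrt L$ the two transforms are bounded separately. Since $|t|^l\le(2l)^{l/2}e^{|t|^2/4}$, that of $\Pi_p\varphi$ is at most $Ce^{-|t|^2/4}$ in modulus for large $A$.

As for $\hat f_p$, split $t'=(t_1',t_2')\in\rone^r\times\rone^{q-r}$, and choose $c_1$ so that $|\chi(t')|\le e^{-|t'|^2/4}$ for $|t'|\le2c_1$. Condition iv) implies $\sup_{|t_1'|\ge c_1}|\chi(t'_1,0)|<1$. As $\chi$ is Lipschitz, there is $c_2\in(0,c_1]$ such that $|\chi(t')|\le e^{-c_2}$ when $|t_1'|\ge c_1$ and $|t_2'|\le c_2$. In the remaining case, $|t_2'|>c_2$, one has $t\cdot(\Id-\Gamma^2)t\ge c_2^2A_3L$. Since $\Id-\Gamma^2\ge N^{-2}\Id$, the three cases together give
$$
|\hat f_p(t)|\le e^{-|t|^2/4}+\big(e^{-c_2n}+e^{-c_2^2A_3L/4}\big)e^{-|t|^2/(4N^2)}.
$$
The last Gaussian factor has integral $CN^q\le Ce^{qL}$. It is therefore enough to take $A_2$, $A_3$ and then $A$ large.
\end{proof}

The Hermite bound $|\partial^\alpha\varphi(x)|\le(|x|+\sqrt{|\alpha|})^{|\alpha|}\varphi(x)$ shows that, for $|\alpha|\le A_2L$,
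\begin{equation}\label{eq:hermite}
|\partial^\alpha\varphi(x)|\le(C\sqrt L)^{|\alpha|}\times\begin{cases}\varphi(x)&\text{on }\cube,\\ e^{-|x|^2/4}&\text{everywhere.}\end{cases}
\end{equation}
Sums over $\alpha$ are then dominated by geometric series of ratio $C\sqrt L\,n^{-1/6}$, which is small for large $A$. In view of (\ref{eq:tails}), one gets
\begin{equation}\label{eq:density}
\int|f_p-\Pi_p\varphi|\le Ce^{-10L},\qquad\sup_{\cube}\Big|\frac{f_p}{\varphi}-1\Big|\le\frac{CL^{3/2}}{\sqrt n}.
\end{equation}

Integrating out the last $q-r$ variables deletes the terms of $\Pi_p$ that involve them. Write what is left as $1+D_p+D_p'$, acting on the $p$-th block of $\rone^{rP}$, where
$$
D_p=-\frac{(1-N^{-2})^{3/2}}{6\sqrt{n_p}}\langle\kappa,\nabla_p^3\rangle
$$
and $D_p'$ collects the orders from $4$ on. Put $\corr(K):=\int_K\sum_pD_p\varphi$. By (\ref{eq:variation}) and (\ref{eq:two}), admissible polyhedra satisfy
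\begin{equation}\label{eq:lip}
|\corr(K(b+v))-\corr(K(b))|\le CL^{7/2}n^{-1/2}|v|_\infty .
\end{equation}
The main step is to prove that, for admissible $K$,
\begin{equation}\label{eq:smoothed}
|\pp[\tilde V\in K]-\gamma(K)-\corr(K)|\le\frac{CL^6}{\sqrt{nN}}.
\end{equation}

Let $\omega$ be the density of $\mathcal N(0,\Id/2)$ on $\rone^r$. For $s\in[0,1]$, put
\begin{gather*}
\omega_{p,s}:=(1+sD_p+s^2D_p')\omega,\qquad H(x):=\gamma\big(\sqrt2(K-x)\big),\\
g(s):=\int H(x)\prod_p\omega_{p,s}(x_p)\,\ud x.
\end{gather*}
Since $\omega*\omega=\varphi$, one has $g(0)=\gamma(K)$ and $g'(0)=\corr(K)$. By (\ref{eq:density}), $|g(1)-\pp[\tilde V\in K]|\le CPe^{-10L}$. So (\ref{eq:smoothed}) will follow from the same bound for $|g''|$.

By factoring three or four derivatives out of each monomial, write
$$
\partial_s\omega_{p,s}=\sum_{|\alpha|=3}\partial^\alpha h_{p,\alpha},\qquad\partial_s^2\omega_{p,s}=\sum_{|\alpha|=4}\partial^\alpha h_{p,\alpha}.
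$$
Let $\bar\omega$ equal $\omega$ on $\cube$ and $e^{-|x|^2/4}$ elsewhere. The bounds (\ref{eq:hermite}) hold also with $\omega$ in place of $\varphi$. Together with Lemma \ref{lem:local} they give, for large $A$,
$$
|\omega_{p,s}-\omega|\le\frac{\bar\omega}2,\qquad|h_{p,\alpha}|\le\frac{C\bar\omega}{\sqrt{n_p}}\quad(|\alpha|=3),\qquad|h_{p,\alpha}|\le\frac{CL\bar\omega}{n_p}\quad(|\alpha|=4).
$$
In particular $\omega_{p,s}\ge\omega/2$ on $\cube$ and, since $\int\omega_{p,s}=1$, one has $\int|\omega_{p,s}|\le1+Ce^{-10L}$. Integration by parts yields
\begin{align*}
g''(s)={}&\sum_p\sum_{|\alpha|=4}\int(\partial_p^\alpha H)\,h_{p,\alpha}\prod_{l\ne p}\omega_{l,s}\\
&+\sum_{p\ne p'}\sum_{|\alpha|=|\beta|=3}\int(\partial_p^\alpha\partial_{p'}^\beta H)\,h_{p,\alpha}h_{p',\beta}\prod_{l\ne p,p'}\omega_{l,s}.
\end{align*}
The partial derivatives of $H$ of order at most $6$ are bounded by a numerical constant. Hence the complement of the cube of $\rone^{rP}$ contributes at most $CP^3e^{-10L}\le C/N$.

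Fix a point $x$ of that cube and freeze the coefficients there, setting
$$
T^{(k)}_p:=\sum_{|\alpha|=k}\frac{h_{p,\alpha}(x_p)}{\omega_{p,s}(x_p)}\,\partial_p^\alpha\quad(k=3,4),\qquad T_p^{(6)}:=\big(T_p^{(3)}\big)^2 .
$$
The block operators $T^{(k)}=\sum_pT_p^{(k)}$ satisfy
$$
\|T^{(3)}\|\le\frac C{\sqrt n},\qquad\|T^{(3)}\|_*\le C,\qquad\|T^{(4)}\|_*\le\frac{CL}{\sqrt n},\qquad\|T^{(6)}\|_*\le\frac C{\sqrt n}.
$$
The sum of all the integrands at $x$ equals
$$
\big[\big(T^{(4)}+(T^{(3)})^2-T^{(6)}\big)H\big](x)\,\prod_p\omega_{p,s}(x_p).
$$
For $U$ homogeneous of order $k$, $UH(x)=(-\sqrt2)^k\int_{\sqrt2(K-x)}U\varphi$, and $\sqrt2(K-x)$ is admissible. By (\ref{eq:one}) and (\ref{eq:two}), the term in square brackets is at most $CL^6/\sqrt{nN}$ in modulus, uniformly in $x$. Since $\prod_p\int|\omega_{p,s}|\le C$, this proves (\ref{eq:smoothed}).

Finally, let $K=K(b)$. By Bernstein's inequality, with probability at least $1-C/N$ one has $|a_j\cdot(\tilde V-V)|\le C\sqrt L/N$ for all $j$. Applying (\ref{eq:smoothed}) to $K(b\pm C\sqrt L/N)$, and then (\ref{eq:shift}) and (\ref{eq:lip}), one may replace $\tilde V$ by $V$. By (\ref{eq:one}), removing the factor $(1-N^{-2})^{3/2}$ from $D_p$ costs at most $CL^3/N^2$. This completes the proof.

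\subsection{Proof of Theorem \ref{thm:main}}

Take $L:=2r\log(3MPN)$, and put $\eps:=N^{-1/2}$ and $\eps_i:=N_i^{-1/2}$. One may assume $N\ge AL^5$, the statement being trivial otherwise. The starting point is a stochastic expansion of classical type (compare \cite{CG,BG}). It is needed for $\sqrt{\Lambda_i}$ rather than $\Lambda_i$, because the thresholds may be close to zero.

\begin{lem}\label{lem:root}
There is a map $Q:\rone^r\times\rone^{q-r}\to\rone^r$, not depending on the design, whose components are homogeneous quadratic polynomials, such that with probability at least $1-C/N$, for all $i$,
$$
|\xi_i|+|\zeta_i|\le C\sqrt L,\qquad\Big|\sqrt{\Lambda_i}-|\xi_i+\eps_iQ(\xi_i,\zeta_i)|\Big|\le\frac{CL^{3/2}}N .
$$
\end{lem}

\begin{proof}
Fix $i$, and let $l(h)$ be the log-likelihood of the group at $\eps_ih$ minus its value at $0$. Write $\nabla l(0)=(\xi_i,\xi')$ and $\nabla^2l(0)=-\Id+\eps_iB$. Both $\xi'$ and $B$ are fixed linear functions of $(\xi_i,\zeta_i)$. By Bernstein's inequality, outside an event of probability $Ce^{-2L}$, the average of $K_0$ over the group is $O(1)$, while $\xi_i$, $\zeta_i$ and the normalized centered sums of third derivatives at $0$ are $O(\sqrt L)$. Then $-2\Id\le\nabla^2l\le-\Id/2$ on $\{|h|\le\delta/\eps_i\}$, for a small fixed $\delta$. By iii), after discarding another event of probability $Ce^{-2L}$, one has $l<0$ on $\{|h|\ge\delta/\eps_i\}$. Both suprema defining $\Lambda_i$ are therefore attained inside the ball, at points of norm $O(\sqrt L)$.

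Put $\pi(h):=B(h,h)/2+\mu_3(h,h,h)/6$, where $\mu_3$ is the expected third derivative of $\log f$. For $|h|=O(\sqrt L)$, Taylor's formula gives
\begin{align*}
\nabla l(h)&=(\xi_i,\xi')-h+\eps_i\nabla\pi(h)+O(\eps^2L^{3/2}),\\
\nabla^2l(h)&=-\Id+\eps_i\nabla^2\pi(h)+O(\eps^2L).
\end{align*}
Let $h^*$ be the constrained maximizer, so that $\nabla l(h^*)=(y,0)$ with $y\in\rone^r$. In this proof $\nabla_{\!1}$ is the gradient in the first $r$ coordinates of $h$. The first expansion gives
$$
h^*=(0,\xi')+O(\eps L),\qquad y=\xi_i+\eps_i\nabla_{\!1}\pi(0,\xi')+O(\eps^2L^{3/2}).
$$
As $\nabla^2l=-\Id+O(\eps\sqrt L)$, the unconstrained maximizer is $h^*+(y,0)+O(\eps\sqrt L\,|y|)$. The gradient vanishes there, so the maximum equals $l(h^*+(y,0))+O(\eps^2L|y|^2)$. The second expansion now yields
$$
\Lambda_i=|y|^2+2\eps_i\,y\cdot\Omega y+O(\eps^2L|y|^2),\qquad\Omega:=\int_0^1(1-t)\nabla_{\!1}^2\pi(t\xi_i,\xi')\,\ud t .
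$$
Thus $\Lambda_i=|y+\eps_i\Omega y|^2(1+O(\eps^2L))$. Taking square roots gives the claim with $Q:=\nabla_{\!1}\pi(0,\xi')+\Omega\xi_i$, and a union bound over $i$ concludes.
\end{proof}

Fix $z_1,\dots,z_M>0$. Of several identical groups, keep only one with the smallest threshold. By Lemma \ref{lem:root} and Gaussian tail bounds, the groups with $z_i>C\sqrt L$ may be discarded at a cost $C/N$. The values of $n$, $N$ and $L$ are left unchanged. So the groups are now distinct, and $z_i\le C\sqrt L$.

Let $\mathcal U=-\mathcal U$ be a $1/N$-net of the unit sphere of $\rone^r$ with at most $2(3N)^r$ points. For $j=(i,u)$ with $u\in\mathcal U$, put
$$
a_j:=(w_{i1}u,\dots,w_{iP}u),\qquad b_j:=z_i .
$$
These unit vectors are distinct, $a_j\cdot V=u\cdot\xi_i$, and all polyhedra having them as normals are admissible. Since $(1-N^{-2})|\xi|\le\max_{u\in\mathcal U}u\cdot\xi\le|\xi|$ for every $\xi\in\rone^r$, (\ref{eq:shift}) gives
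\begin{equation}\label{eq:net}
\big|\pp[|\xi_i^*|\le z_i\text{ for all }i]-\gamma(K(b))\big|\le CL/N .
\end{equation}

\emph{Small populations.} Theorem 1 of \cite{CCKK} states the following. Let a random vector in $\rone^J$ have unit coordinate variances and be a sum of independent centered vectors whose coordinates are bounded by $\delta$. Then the probability that it falls in any rectangle differs by at most $C\delta\log^{3/2}(eJ)$ from that of the centered Gaussian vector with the same covariance, $C$ being numerical.

To apply this to $(a_j\cdot V)_j$, replace $\Psi$, in population $p$, by $\Psi\mathbf 1\{|\Psi|\le C(L+\log n_p)\}$, recentered and standardized to identity covariance. For large $C$, the probability of truncation and the corrections to mean and covariance are $O((n_pe^L)^{-5})$. So, outside an event of probability $C/N$, each $a_j\cdot V$ changes by at most $C/N$. The new summands are bounded by $C\max_i(L+\log N_i)/\sqrt{N_i}\le C\eps L$. By Lemma \ref{lem:root}, up to probability $C/N$, the event $\{\Lambda_i\le z_i^2\text{ for all }i\}$ lies between the two events $\{V\in K(b\pm C\eps L)\}$. With (\ref{eq:shift}) and (\ref{eq:net}), this gives
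\begin{equation}\label{eq:first}
\Delta\le CL^{5/2}/\sqrt N .
\end{equation}
If $n<AL^3$, the right-hand side is at most $CL^4/\sqrt{nN}$, as required.

\emph{Large populations.} From now on $n\ge AL^3$. The variables $\zeta_i$ enter Lemma \ref{lem:root} only with the factor $\eps_i$. This leaves enough room to replace them by Gaussian variables independent of the efficient scores.

\begin{lem}\label{lem:coupling}
On an enlarged probability space there are independent vectors $\hat V_1,\dots,\hat V_P,\hat W_1,\dots,\hat W_P$, with $\hat V_p$ distributed as $\tilde V_p$ and $\hat W_p$ standard Gaussian, such that the sums $(\hat\xi_i,\hat\zeta_i):=\sum_pw_{ip}(\hat V_p,\hat W_p)$ satisfy, with probability at least $1-C/N$ and for all $i$,
$$
|\hat\xi_i-\xi_i|\le C\sqrt L/N,\qquad|\hat\zeta_i-\zeta_i|\le CL^2/\sqrt n .
$$
\end{lem}

\begin{proof}
With probability at least $1-C/N$, passing from $S_p$ to $\tilde S_p$ changes every $\xi_i$ by $O(\sqrt L/N)$ and every $\zeta_i$ by $O(\eta\sqrt L)=O(L/\sqrt n)$. The following constructions are made independently for different $p$. By (\ref{eq:tails}), $\tilde S_p$ coincides, except with probability $Ce^{-10L}$, with a vector $(V_p^\circ,W_p^\circ)$ having the law of $\tilde S_p$ conditioned on $\cube$.

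Apply the conditional quantile transformation \cite{Ro,Ei} to $W_p^\circ$. Explicitly, let $\Phi_0$ be the distribution function of a standard normal variable conditioned on $[-A_1\sqrt L,A_1\sqrt L]$. Replace each coordinate $x$ of $W_p^\circ$ by $x':=\Phi_0^{-1}(\Phi_1(x))$, where $\Phi_1$ is its conditional distribution function given $V_p^\circ$ and the preceding coordinates. The resulting vector $W_p'$ is independent of $V_p^\circ$ and has independent coordinates with law $\Phi_0$.

Put $\delta:=L^{3/2}/\sqrt n$. By (\ref{eq:density}), the ratios $\Phi_1/\Phi_0$ and $(1-\Phi_1)/(1-\Phi_0)$ are $1+O(\delta)$. Hence the values of $\log(\Phi_0/(1-\Phi_0))$ at $x$ and $x'$ differ by $O(\delta)$. The derivative of this function at $t$ is at least $\varphi(t)/\int_{|t|}^\infty\varphi\ge c$, so $|W_p'-W_p^\circ|\le C\delta$. Moreover $\ee W_p'=0$, and $|\ee W_p^\circ|\le Ce^{-5L}$ by (\ref{eq:tails}) and the Cauchy--Schwarz inequality. As $\sum_pw_{ip}^2=1$, Hoeffding's inequality gives $|\sum_pw_{ip}(W_p'-W_p^\circ)|\le C\delta\sqrt L$ for all $i$, with probability at least $1-C/N$.

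Lastly, the law of $(V_p^\circ,W_p')$ is within $Ce^{-10L}$, in total variation, of the law prescribed for $(\hat V_p,\hat W_p)$. A maximal coupling finishes the construction.
\end{proof}

Put $\Xi_i:=\hat\xi_i+\eps_iQ(\hat\xi_i,\hat\zeta_i)$ and $\delta_*:=L^{5/2}/\sqrt{nN}$. By Lemmas \ref{lem:root} and \ref{lem:coupling}, with probability at least $1-C/N$,
\begin{equation}\label{eq:good}
|\hat\xi_i|+|\hat\zeta_i|\le C\sqrt L,\qquad\big|\sqrt{\Lambda_i}-|\Xi_i|\big|\le C\delta_*\qquad\text{for all }i.
\end{equation}
The conditions $|\Xi_i|\le z_i$ will now be made linear in $\hat V$. For $j=(i,u)$, define
$$
v_j:=-\eps_i\,u\cdot Q(z_iu,\hat\zeta_i),\qquad t_j:=a_j\cdot\hat V-b_j-v_j,
$$
and note that $v$ depends only on $\hat W$. On the event (\ref{eq:good}), with $\beta:=C\eps\sqrt L\le1/2$,
$$
|t_j-(u\cdot\Xi_i-z_i)|\le\beta|z_iu-\hat\xi_i|\le\beta|z_iu-\Xi_i|+C\eps^2L^{3/2}.
$$
Write $\Xi_i=|\Xi_i|u_0$ with $|u_0|=1$, and $e_i:=|\Xi_i|-z_i$. Then
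$$
u\cdot\Xi_i-z_i=e_i-\tfrac12|\Xi_i||u-u_0|^2,\qquad|z_iu-\Xi_i|\le|e_i|+|\Xi_i||u-u_0| .
$$
To bound $\max_ut_{(i,u)}$ from above, use $\beta y-y^2/2\le\beta^2/2$. To bound it from below, choose $u$ within $1/N$ of $u_0$. The outcome is
$$
\Big|\max_{u\in\mathcal U}t_{(i,u)}-e_i\Big|\le\frac{|e_i|}2+\frac{CL^{3/2}}N .
$$
Consequently, on (\ref{eq:good}), the event $\{\Lambda_i\le z_i^2\text{ for all }i\}$ lies between the two events $\{\hat V\in K(b+v\pm C\delta_*)\}$.

Let $\mathcal W$ be the event that
$$
|\hat\zeta_i|\le C\sqrt L,\qquad|\hat\zeta_i-\hat\zeta_{i'}|\le C\sqrt{L(1-\rho_{ii'})}\qquad\text{for all }i,i'.
$$
It is invariant under $\hat W\mapsto-\hat W$, and has probability at least $1-C/N$ by Gaussian tail bounds. On $\mathcal W$ one has $|v|_\infty+\delta_*\le C\eps L$. Condition on $\hat W$ and apply (\ref{eq:smoothed}) to $K(b+v\pm C\delta_*)$. Since $K(b)=-K(b)$ and $D_p\varphi$ is odd, $\corr(K(b))=0$. By (\ref{eq:lip}), the correction term is therefore $O(L^{9/2}/\sqrt{nN})$. Removing the shifts $\pm C\delta_*$ by (\ref{eq:shift}), one obtains
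\begin{equation}\label{eq:almost}
\pp[\Lambda_i\le z_i^2\text{ for all }i]=\ee\big[\mathbf 1_{\mathcal W}\,\gamma(K(b+v))\big]+O\big(L^6/\sqrt{nN}\big).
\end{equation}
Because $Q$ is even, $v_{(i,-u)}(-\hat W)=-v_{(i,u)}(\hat W)$. Hence $-K(b+v(\hat W))=K(b-v(-\hat W))$, and the expectation in (\ref{eq:almost}) does not change when $v$ is replaced by $-v$. In view of (\ref{eq:net}), the theorem is a consequence of the following lemma.

\begin{lem}\label{lem:second}
On $\mathcal W$, $\ |\gamma(K(b+v))+\gamma(K(b-v))-2\gamma(K(b))|\le CL^3/N$.
\end{lem}

\begin{proof}
Take $j=(i,u)$ and $k=(i',u')$, and let $\sigma\in\{-1,1\}$ satisfy $\sigma u\cdot u'=|u\cdot u'|$. Put
$$
\rho:=a_j\cdot a_k=\rho_{ii'}\,u\cdot u',\qquad\delta_{jk}:=|a_j-\sigma a_k|=\sqrt{2(1-|\rho|)} .
$$
Both $|u-\sigma u'|$ and $\sqrt{2(1-\rho_{ii'})}$ are at most $\delta_{jk}$. Since $\rho_{ii'}\le\min(\eps_i/\eps_{i'},\eps_{i'}/\eps_i)$, also $|\eps_i-\eps_{i'}|\le\eps\delta_{jk}$. Moreover $|z_iu-z_{i'}u'|\le|b_j-\sigma b_k|+C\sqrt L\,\delta_{jk}$. As $Q$ is quadratic, it follows on $\mathcal W$ that
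\begin{equation}\label{eq:vlip}
|v_j-\sigma v_k|\le C\eps L\,\delta_{jk}+\beta\,|b_j-\sigma b_k|,\qquad\beta=C\eps\sqrt L\le1/2 .
\end{equation}

Let $b(s):=b+sv$ with $|s|\le1$, and $H_j:=\{a_j\cdot x=b_j(s)\}$. Suppose that $H_j\cap H_k$ is nonempty and lies at distance $R$ from the origin. Then $|b_j(s)-\sigma b_k(s)|\le R\delta_{jk}$, so that $|b_j-\sigma b_k|\le R\delta_{jk}+|v_j-\sigma v_k|$. Substituting in (\ref{eq:vlip}),
\begin{equation}\label{eq:ridge}
|v_j-\sigma v_k|\le C\eps\sqrt L\,(\sqrt L+R)\,\delta_{jk}.
\end{equation}
If $\delta_{jk}=0$, these inequalities force $b_j=\sigma b_k$. Since the $b_j$ are positive, $\sigma=1$ and $j=k$. Thus no two of the hyperplanes coincide for any $s\in[-1,1]$.

Put $g(s):=\gamma(K(b(s)))$. By (\ref{eq:variation}), $g'=\sum_jv_j\gamma_j$, where $\gamma_j(s)$ is the integral of $\varphi$ over $K(b(s))\cap H_j$ with respect to Lebesgue measure on $H_j$. This integral is $\varphi(b_j(s))$ times the Gaussian measure, in $a_j^\perp$, of the polyhedron defined by
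$$
(a_k-\rho a_j)\cdot x\le b_k(s)-\rho\,b_j(s)\qquad(k\ne j).
$$
A constraint with $|\rho|=1$ holds for all $s\in[-1,1]$ or for none. So $\gamma_j$ is Lipschitz, and (\ref{eq:variation}) can be applied again. Every face of codimension two is the intersection $F_{jk}$ of exactly two facets. Collecting their contributions, one finds for almost every $s$
$$
g''(s)=-\sum_jv_j^2\,b_j(s)\,\gamma_j+\sum_{F_{jk}}\frac{2v_jv_k-\rho(v_j^2+v_k^2)}{\sqrt{1-\rho^2}}\,\gamma(F_{jk}).
$$
The first sum is $O(\eps^2L^3)$ by (\ref{eq:nazarov}). In the second, the numerator equals $\delta_{jk}^2v_jv_k-\rho(v_j-\sigma v_k)^2$, and the denominator is at least $\delta_{jk}/\sqrt2$. By (\ref{eq:ridge}), the fraction is at most $C\eps^2L(\sqrt L+R)^2\delta_{jk}$ in modulus.

There are at most $e^{2L}$ faces $F_{jk}$, and $\gamma(F_{jk})\le e^{-R^2/2}$. So those with $R>3\sqrt L$ contribute $O(\eps^2L^2)$. The others are handled by Nazarov's argument in codimension two (compare \cite{FKLZ,CCKK}). The wedges
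$$
F_{jk}+\{y\in\mathrm{cone}(a_j,a_k)\,:\,|y|\le L^{-1/2}\}
$$
are disjoint up to null sets, since each projects onto its own face of $K(b(s))$. On such a wedge, $\varphi(x+y)\ge c\,\varphi(x)$ for $x\in F_{jk}$, because $|x\cdot y|\le R|y|\le3$. Its angle is $\arccos\rho\ge\delta_{jk}$, so its Gaussian measure is at least $c\,\delta_{jk}\gamma(F_{jk})/L$. Hence $\sum\delta_{jk}\gamma(F_{jk})\le CL$ over these faces. Altogether $|g''|\le C\eps^2L^3$ almost everywhere, and $g'$ is Lipschitz, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $f_0$ be the density of the mixture of $\mathcal N(0,1/2)$ and $\mathcal N(0,3/2)$ with equal weights. Take $d=r=1$, $\Theta=\rone$, $\theta_0=0$ and
$$
f(x\,|\,\theta):=e^{\theta x-\psi(\theta)}f_0(x),\qquad\psi(\theta):=\frac{\theta^2}2+\log\cosh\frac{\theta^2}4 .
$$
Conditions i)--iv) hold, with $\Psi(x)=x$. One has $\Lambda_i=2N\psi^*(\xi_i/\sqrt N)$, where the Legendre transform $\psi^*$ is even and strictly convex, and $\psi^*(x)=x^2/2-x^4/32+O(x^6)$ near zero. Therefore
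$$
\{\Lambda_i\le1\}=\{|\xi_i|\le y_N\},\qquad y_N=1+\frac1{32N}+O(N^{-2}).
$$

Each observation is a centered Gaussian variable with a random variance, of mean $1$ and variance $1/4$. Given these variances, $\xi_1$ is $\mathcal N(0,\tau)$, where $\tau$ is their average over the window. With $\Phi$ the standard normal distribution function, Taylor's formula at $\tau=1$ gives
$$
\pp[\Lambda_1\le1]=\ee\big[2\Phi(y_N/\sqrt\tau)-1\big]=2\Phi(1)-1+\frac{3\varphi(1)}{16N}+O(N^{-3/2}).
$$
Letting the other thresholds tend to infinity, one obtains
\begin{equation}\label{eq:marginal}
\Delta\ge c/N\qquad(N\ge N_0).
\end{equation}
This settles the case $G=1$.

Let $G\ge2$, and consider the first two windows, which share $G-1$ populations. Jointly in law,
$$
\xi_l=\sqrt{\tau_0}\,Z_0+G^{-1/2}\sqrt{\tau_l}\,Z_l\qquad(l=1,2),
$$
where the six variables on the right are independent and the $Z$'s are standard normal. Here $\tau_0\in[1/4,3/2]$ has mean $\bar\tau:=1-1/G$ and variance at most $1/N$, while $\tau_1,\tau_2\in[1/2,3/2]$ have mean $1$ and variance $1/(4n)$. The law of $(\xi_1^*,\xi_2^*)$ results from replacing the three $\tau$'s by their means.

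In $\pp[|\xi_1|\le y_N,|\xi_2|\le y_N]$, replacing $y_N$ by $1$ costs $O(1/N)$, as the marginal densities are bounded. So does replacing $\tau_0$ by $\bar\tau$, because the second derivative of $t\mapsto\pp[\sqrt t\,Z_0\in I]$ on $[1/4,3/2]$ is bounded uniformly over intervals $I$. What remains is $\ee\,h(\sqrt{\tau_1}Z_1,\sqrt{\tau_2}Z_2)$, with
$$
h(u):=\pp\Big[-1-\frac{\min(u_1,u_2)}{\sqrt G}\le\sqrt{\bar\tau}\,Z_0\le1-\frac{\max(u_1,u_2)}{\sqrt G}\Big].
$$
Put $c_G:=\bar\tau^{-1/2}\varphi(\bar\tau^{-1/2})\ge c$. Then
$$
h(u)=h(0)-\frac{c_G}{\sqrt G}\,|u_1-u_2|+h_1(u),\qquad|h_1(u)|\le\frac{C|u|^2}G .
$$
This follows from Taylor's formula if $|u|\le\sqrt G/2$, and is trivial otherwise. Differentiating the Gaussian density shows that $(t_1,t_2)\mapsto\ee\,h_1(\sqrt{t_1}Z_1,\sqrt{t_2}Z_2)$ has second derivatives $O(1/G)$ on $[1/2,3/2]^2$. Replacing $\tau_1$ and $\tau_2$ by $1$ in this term thus costs $O(1/(nG))$. Consequently
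\begin{multline*}
\pp[\Lambda_1\le1,\Lambda_2\le1]-\pp[|\xi_1^*|\le1,|\xi_2^*|\le1]\\
=c_G\sqrt{\frac2{\pi G}}\,\Big(\sqrt2-\ee\sqrt{\tau_1+\tau_2}\Big)+O(1/N).
\end{multline*}
The square root is uniformly concave on $[1,3]$, and $\tau_1+\tau_2$ has mean $2$ and variance $1/(2n)$. The term in parentheses is therefore at least $c/n$, so that $\Delta+C/N\ge c/(n\sqrt G)$. By (\ref{eq:marginal}), $C/N$ is at most a constant multiple of $\Delta$. Since $n\sqrt G=\sqrt{nN}$, the theorem follows.

\begin{thebibliography}{99}

\bibitem{AR} Anastasiou, A., Reinert, G.: Bounds for the asymptotic distribution of the likelihood ratio. \emph{Ann. Appl. Probab.} \textbf{30} 608--643 (2020)

\bibitem{BP} Barlow, R.E., Proschan, F.: \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, New York (1975)

\bibitem{BG} Bickel, P.J., Ghosh, J.K.: A decomposition for the likelihood ratio statistic and the Bartlett correction---a Bayesian argument. \emph{Ann. Statist.} \textbf{18} 1070--1090 (1990)

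\bibitem{CG} Chandra, T.K., Ghosh, J.K.: Valid asymptotic expansions for the likelihood ratio statistic and other perturbed chi-square variables. \emph{Sankhy\=a A} \textbf{41} 22--47 (1979)

\bibitem{CCKK} Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y.: Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, version of 12 December (2026)

\bibitem{DNS} De, A., Nadimpalli, S., Servedio, R.A.: Gaussian approximation of convex sets by intersections of halfspaces. \emph{Proc. 65th IEEE FOCS} (2024)

\bibitem{DB} Dolera, E., Bulgarelli, A.: Asymptotic behavior of the joint distribution of a vector of stochastically dependent likelihood ratios. arXiv:1411.0947 (2014)

\bibitem{DFBA} Dolera, E., Favaro, S., Bulgarelli, A., Aboudan, A.: A Wilks' theorem for grouped data. arXiv:1802.01715 (2018)

\bibitem{Ei} Einmahl, U.: Extensions of results of Koml\'os, Major, and Tusn\'ady to the multivariate case. \emph{J. Multivariate Anal.} \textbf{28} 20--68 (1989)

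\bibitem{FKLZ} Fang, X., Koike, Y., Liu, S.-H., Zhao, Y.-K.: High-dimensional central limit theorems by Stein's method in the degenerate case. Preprint (2023)

\bibitem{GZ} Gao, Z., Zhang, W.: Cubic-root Gaussian approximation under unrestricted covariance. arXiv:2608.30221 (2026)

\bibitem{Ja} Janson, S.: \emph{Gaussian Hilbert Spaces}. Cambridge University Press, Cambridge (1997)

\bibitem{KOS} Klivans, A.R., O'Donnell, R., Servedio, R.A.: Learning geometric concepts via Gaussian surface area. \emph{Proc. 49th IEEE FOCS} 541--550 (2008)

\bibitem{Ko} Koike, Y.: High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006 (2024)

\bibitem{LM} Lopes, M.E., Masini, R.: High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923 (2026)

\bibitem{Na} Nazarov, F.: On the maximal perimeter of a convex set in $\rone^n$ with respect to a Gaussian measure. In: \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. \textbf{1807} 169--187. Springer, Berlin (2003)

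\bibitem{Pr} Pr\'ekopa, A.: On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} \textbf{34} 335--343 (1973)

\bibitem{Ro} Rosenblatt, M.: Remarks on a multivariate transformation. \emph{Ann. Math. Statist.} \textbf{23} 470--472 (1952)

\bibitem{wilks} Wilks, S.S.: The large-sample distribution of the likelihood ratio for testing composite hypotheses. \emph{Ann. Math. Statist.} \textbf{9} 60--62 (1938)

\bibitem{Zh} Zhilova, M.: Simultaneous likelihood-based bootstrap confidence sets for a large number of models. arXiv:1506.05779 (2015)

\bibitem{E1} Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments. Preprint, arXiv:2612.50355

\bibitem{E2} High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. Preprint, arXiv:2612.33613

\end{thebibliography}

\end{document}
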